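# Tensor Robust Principal Component Analysis against an Adversary: Exact Recovery at Polynomial Tubal Rank with Arbitrary Singular Values

Claude

*Autonomous unpublished manuscript*

## Abstract

*We consider Tensor Robust Principal Component Analysis (TRPCA) when the errors are placed by an adversary. Let $\mathcal X=\mathcal L_0+\mathcal S_0\in\mathbb R^{n\times n\times n_3}$, where the Fourier slices of $\mathcal L_0$ have random singular subspaces of dimensions $r_k$. The support and values of $\mathcal S_0$ may be chosen with full knowledge of $\mathcal L_0$. How many errors can be corrected efficiently? We prove that if*

$$\sum_k r_k^4\le n^{2-\gamma},$$

*then a sequence of semidefinite programs recovers both components in polynomial time, even when a fraction $c\gamma$ of every horizontal and lateral slice is corrupted. The constant $c$ is absolute. In particular, the tolerated fraction does not depend on the ranks, the tube length or the singular values, and the algorithm is told none of the ranks or singular values. For $n\times n\times n$ tensors, this allows tubal rank up to $n^{1/4-\gamma/4}$. The main tool is a convex relaxation of the projection that acts on the row and column spaces simultaneously.*

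## 1. Introduction

Robust PCA [3] separates a low-rank matrix from gross but sparse errors. Lu, Feng, Chen, Liu, Lin and Yan [13] carried it over to 3-way data by means of the t-SVD [10]. They proposed the program

$$\min_{\mathcal L,\mathcal E}\ \|\mathcal L\|_*+\lambda\|\mathcal E\|_1,\quad\text{s.t. }\mathcal X=\mathcal L+\mathcal E,\qquad \lambda=1/\sqrt{nn_3},\tag{1}$$

where $\|\cdot\|_*$ is the tensor nuclear norm. Their recovery theorem has three attractive features: a constant fraction of the entries may be wrong, the singular values are arbitrary, and the rank need not be known.

That theorem assumes that the errors have uniformly random locations. Dead pixels, lost frames, shadows and moving objects do not, and the assumption cannot simply be dropped. Let $\mathcal S_0$ be the indicator of an $a\times a\times n_3$ block. Then $\|\mathcal S_0\|_*=a$, while $\lambda\|\mathcal S_0\|_1=a^2\sqrt{n_3/n}$. So if $a>\sqrt{n/n_3}$, program (1) prefers $(\mathcal X,0)$ to $(\mathcal L_0,\mathcal S_0)$, whatever $\mathcal L_0$ is. When $n_3>n$, one dead pixel is enough.

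Several works treat deterministic supports. For incoherent matrices of rank $r$, the theory begun in [4] allows a fraction of order $1/r$ of each row and column [9, 16]. For the t-SVD, deterministic conditions for the convex model appear in [18]. Nonconvex methods that take the rank as input are analyzed in [17, 5, 21], and tube-wise outliers are considered in [2]. These results do not retain the three features above. For example, the bound in [21] is at most of order $1/(r^2\kappa^2n_3)$ when all Fourier slices have rank $r$ and the condition number is $\kappa$.

In this work we recover all three features for arbitrary supports. We move the randomness from the errors to the singular subspaces, which are also random in the synthetic experiments of [13]. The tubal rank may grow polynomially, and the number of nonzero Fourier slices may be almost as large as the number of pixels in a frame.

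Our method alternates between discarding large residuals and solving

$$\min_{\Pi}\ \langle\mathcal Z,(\mathsf I-\Pi)\mathcal Z\rangle$$

over a convex set of linear operators $\Pi$. The operators in this set provably suppress every sparse tensor. They also satisfy an operator form of McCormick's inequalities [15], which makes them behave like the product of a column projection and a row projection. Using both sides at once is essential. A fourth-moment certificate for the column space alone requires $r^2n_3\lesssim n$, which confines cubic tensors to bounded rank. For the product, the requirement becomes $r^4n_3\lesssim n^2$.

Some ingredients come from earlier work.

- Sum-of-squares bounds on the $2\to4$ norm, and their use to exclude sparse vectors from a subspace, are due to Barak et al. [1].
- Searching for an object that carries a moment certificate is standard in robust estimation [8, 11]. Norm-constrained relaxations of projections appear in [23].
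- Our trimming step is a variant of the one in [22].
- Lemma 4.3 is related to restricted isometry bounds for random convolutions [12]. We prove it directly because we need a bound with no logarithmic loss in the sparsity.

Section 2 fixes notation. Section 3 gives the conditions, the results and the algorithm. Section 4 contains the proofs, and Section 5 concludes.

## 2. Notations and Preliminaries

Tensors are denoted by script letters. Unless stated otherwise they lie in $\mathbb R^{n\times n\times n_3}$, which we identify with $\mathbb R^N$, $N=n^2n_3$. The slices $\mathcal A(i,:,:)$, $\mathcal A(:,j,:)$ and $A^{(t)}=\mathcal A(:,:,t)$ are called horizontal, lateral and frontal. The third index runs over $\mathbb Z_{n_3}$.

We write $\|\cdot\|_p$ for the entrywise $\ell_p$-norm, $\|\cdot\|_F=\|\cdot\|_2$, and $\|\cdot\|$ for the operator norm. The symbol $\circ$ is the entrywise product. The operator $\mathsf P_\Omega$ sets the entries outside $\Omega$ to zero. The letters $c,C$ denote positive absolute constants that may change from line to line.

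With $\omega=e^{2\pi\mathrm i/n_3}$, the Fourier slices of $\mathcal A$ are

$$\bar A_k=n_3^{-1/2}\sum_tA^{(t)}\omega^{-kt},\qquad k\in\mathbb Z_{n_3}.$$

This normalization is unitary, so $\|\mathcal A\|_F^2=\sum_k\|\bar A_k\|_F^2$. Also $\bar A_{-k}=\operatorname{conj}(\bar A_k)$. The ranks of the $\bar A_k$ form the *multi rank*, and their maximum is the *tubal rank*.

**Definition 2.1 (t-product [10]).** The tensor $\mathcal A*\mathcal B$ has Fourier slices $\sqrt{n_3}\,\bar A_k\bar B_k$. A tensor is *symmetric* if all its Fourier slices are Hermitian. For symmetric $\mathcal A,\mathcal B$, the operators $\mathsf L_{\mathcal A}\mathcal Y=\mathcal A*\mathcal Y$ and $\mathsf R_{\mathcal B}\mathcal Y=\mathcal Y*\mathcal B$ are self-adjoint on $\mathbb R^N$.

**Definition 2.2 (Subspace system).** A subspace system is a family of subspaces $U_k,V_k\subseteq\mathbb C^n$ of dimension $r_k\ge0$, with $U_{-k}=\operatorname{conj}(U_k)$ and $V_{-k}=\operatorname{conj}(V_k)$.

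Let $\mathsf U$ multiply the $k$-th Fourier slice on the left by the orthogonal projection onto $U_k$. Let $\mathsf V$ multiply it on the right by the projection onto $V_k$. These are commuting orthogonal projections on $\mathbb R^N$, of the forms $\mathsf L_{\mathcal A}$ and $\mathsf R_{\mathcal B}$. The *core*, *normal* and *tangent* projections are

$$\mathsf C=\mathsf U\mathsf V,\qquad \mathsf T^\perp=(\mathsf I-\mathsf U)(\mathsf I-\mathsf V),\qquad \mathsf T=\mathsf I-\mathsf T^\perp .$$

A tensor $\mathcal L_0$ is *carried* by the system if $\mathsf C\mathcal L_0=\mathcal L_0$.

**Definition 2.3 (Random subspace system).** Fix integers $r_k=r_{-k}$. For one $k$ in each class $\{k,-k\}$, draw independent $n\times r_k$ standard Gaussian matrices $G_k,H_k$. They are real if $k=-k$ and complex otherwise. Put $G_{-k}=\operatorname{conj}(G_k)$ and $H_{-k}=\operatorname{conj}(H_k)$. Let $U_k$ and $V_k$ be the column spaces of $G_k$ and $H_k$.

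The t-product of two independent Gaussian factor tensors, which is the test model of [13], is carried by such a system.

**Definition 2.4 (Sparse set).** A set of entries is *$\alpha$-sparse* if it contains at most $\alpha nn_3$ entries of each horizontal slice and of each lateral slice. A tensor is $\alpha$-sparse if its support is.

There is no restriction on individual tubes or frontal slices.

**Definition 2.5 (Flat operator).** For real polynomials $f,g$, write $f\le_{\rm sos}g$ if $g-f$ is a sum of squares. An operator $\Pi$ on $\mathbb R^N$ is *$b$-flat* if

$$\|\Pi x\|_4^4\le_{\rm sos}b^4\|x\|_2^4 .$$

We use three standard facts.

**(F1) Gaussian concentration.** If $g$ is a centered Gaussian vector with covariance $\preceq\sigma^2I$ and $f$ is 1-Lipschitz, then $\mathbb P(f(g)>\mathbb Ef(g)+\sigma u)\le e^{-u^2/2}$.

**(F2) Smallest singular value** (see [20]). For large $n$ and $r\le\sqrt n$, a real or complex $n\times r$ standard Gaussian matrix has smallest singular value at least $\sqrt n/2$, with probability at least $1-2e^{-cn}$.

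**(F3) Matrix Chernoff bound** [19]. Let $X_i$ be independent positive semidefinite $d\times d$ matrices with $\|X_i\|\le R$ and $\|\sum_i\mathbb EX_i\|\le\mu$. Then, for $u\ge e\mu$,

$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge u\Big)\le d\,(e\mu/u)^{u/R}.$$

## 3. Adversarial Tensor RPCA and Our Results

### 3.1. Tensor Spread Conditions

Incoherence alone cannot protect against an adversary. Let every tube of $\mathcal L_0$ equal one signal whose Fourier coefficients are all nonzero. Add a small constant to the $n$ entries in one column of one frontal slice. The tubal rank remains one, and the incoherence parameters of [13] change arbitrarily little. So two equally plausible tensors differ on a $(1/n_3)$-sparse set. The trouble is that all Fourier slices share their singular vectors. The following conditions exclude this.

Throughout, we put

$$\varepsilon=1/100,\qquad b_\alpha=\varepsilon^2(2\alpha N)^{-1/4}.$$

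**Definition 3.1 (Tensor spread conditions).** A subspace system satisfies the spread conditions with parameter $\alpha$ if

$$\|\mathsf T\mathcal W\|_F\le\varepsilon\|\mathcal W\|_F\quad\text{for every $2\alpha$-sparse }\mathcal W,\tag{2}$$

and

$$\mathsf C\ \text{is }b_\alpha\text{-flat}.\tag{3}$$

Condition (2) only has to be true. The algorithm never needs a certificate for it. Only the much smaller core is certified, through (3).

### 3.2. Main Results

Let $\mathcal L^s$ denote the iterates of Algorithm 1 below, run with parameter $\alpha$ and solver accuracy $\eta\ge0$.

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. Let $0<\gamma\le1$, $\alpha=c\gamma$ and $n\ge n_0(\gamma)$. Let $n_3$ be arbitrary, and draw a random subspace system with*

$$\sum_kr_k^4\le n^{2-\gamma}.\tag{4}$$

*With probability at least $1-n^{-10}$, the following holds simultaneously for every $\mathcal L_0$ carried by the system, every $\alpha$-sparse $\mathcal S_0$ and every tensor $\mathcal N$. On input $\mathcal X=\mathcal L_0+\mathcal S_0+\mathcal N$,*

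$$\|\mathcal L^s-\mathcal L_0\|_F\le3\,(2/3)^s\,\|\mathcal L_0\|_F+25\,(\|\mathcal N\|_F+\eta)\qquad\text{for all }s\ge0.\tag{5}$$

Suppose $\mathcal N=0$. With exact solves, $(\mathcal L^s,\mathcal X-\mathcal L^s)$ converges linearly to $(\mathcal L_0,\mathcal S_0)$. With approximate solves, error $\delta$ is reached in time polynomial in $N$ and $\log(2+\|\mathcal X\|_F/\delta)$.

The adversary may therefore overwrite a constant fraction of the frames, or a constant fraction of the tubes in every row and column. It may also choose the singular values after seeing the subspaces. When all $r_k$ equal $r$, condition (4) reads $r^4n_3\le n^{2-\gamma}$. This permits rank almost $\sqrt n$ for color images, rank almost $n^{1/4}$ for cubic tensors, and almost $n^2$ frames at bounded rank.

For fixed $\gamma$, the tolerated fraction is optimal up to a constant. Indeed, negating one horizontal slice preserves the random model. A tensor that agrees with each of the two versions on half of that slice cannot be decoded.

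The recovery argument itself is deterministic.

**Theorem 3.2.** *If a subspace system satisfies (2) and (3), then (5) holds for every $\mathcal L_0$ carried by it, every $\alpha$-sparse $\mathcal S_0$ and every $\mathcal N$.*

We can now see why the core is the right object to certify. Suppose all $r_k=r$. On one lateral slice, $\mathsf U$ has a diagonal entry at least $r/n$. Its range therefore contains a unit vector $y$ with $\|y\|_4^4\ge r^2/n^2$. This is $O(1/(nn_3))$ only if $r^2n_3=O(n)$. The same calculation for $\mathsf C$ gives $r^4/n^4$, which is $O(1/N)$ when $r^4n_3=O(n^2)$. So (4) is sharp for condition (3) at constant $\alpha$, up to the factor $n^\gamma$.

### 3.3. Optimization by Semidefinite Programming

Given $\mathcal Z$, consider the following program. Its variables are a self-adjoint operator $\Pi$ on $\mathbb R^N$ and symmetric tensors $\mathcal A,\mathcal B$.

$$\begin{aligned}\min\ \ &\langle\mathcal Z,(\mathsf I-\Pi)\mathcal Z\rangle\\ \text{s.t. }\ &\Pi\succeq0,\quad \Pi\preceq\mathsf L_{\mathcal A},\quad\Pi\preceq\mathsf R_{\mathcal B},\quad\Pi\succeq\mathsf L_{\mathcal A}+\mathsf R_{\mathcal B}-\mathsf I,\\ &\Pi\text{ is }b_\alpha\text{-flat}.\end{aligned}\tag{6}$$

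**Algorithm 1.**

**Input:** $\mathcal X$, $\alpha$, $\eta$. **Initialize:** $\mathcal L^0=0$.

**For** $s=0,1,2,\dots$ **do**

1. Visit the entries in decreasing order of $|\mathcal X-\mathcal L^s|$. Starting from $\Omega_s=\emptyset$, add each entry to $\Omega_s$ if the set stays $\alpha$-sparse.
2. Let $\mathcal Z^s$ equal $\mathcal L^s$ on $\Omega_s$ and $\mathcal X$ elsewhere.
3. Find a feasible $\Pi_s$ for (6), with $\mathcal Z=\mathcal Z^s$, whose value is within $\eta^2$ of the optimum.
4. Set $\mathcal L^{s+1}=\Pi_s\mathcal Z^s$.

Program (6) is a semidefinite program of polynomial size. To see this, let $\pi_e^\top$ be the rows of $\Pi$. Then $\Pi$ is $b$-flat if and only if there are symmetric matrices $M_e$, and a self-adjoint operator $\Gamma$ on the space of symmetric matrices, such that

$$\langle xx^\top,\Gamma(xx^\top)\rangle\equiv b^4\|x\|_2^4,\qquad M_e\succeq\pi_e\pi_e^\top,\qquad\Gamma\succeq\sum_e\operatorname{vec}(M_e)\operatorname{vec}(M_e)^\top.$$

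For necessity, take $M_e=\pi_e\pi_e^\top$ and a Gram matrix of the sum of squares. For sufficiency, note that $(x^\top M_ex)^2-(\pi_e^\top x)^4$ is a product of two nonnegative quadratic forms. The first condition above is linear. The other two become linear matrix inequalities by Schur complements.

For constant $\alpha$, the feasible set has radius polynomial in $N$. It contains the strictly feasible point

$$\mathsf L_{\mathcal A}=\mathsf R_{\mathcal B}=\mathsf I/2,\quad\Pi=\zeta\mathsf I,\quad M_e=2\zeta^2I,\quad\Gamma=b_\alpha^4I,\qquad\zeta=\min(b_\alpha,1)/(4N),$$

whose slack is inverse polynomial. So Step 3 takes polynomial time by the ellipsoid method [7].

## 4. Proofs

### 4.1. Proof of Theorem 3.2

The first lemma is the key step. It says that whatever a feasible operator removes from $\mathcal L_0$ has only a small component outside the tangent space. No lower bound on the singular values is involved.

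**Lemma 4.1.** *Let $\Pi$ satisfy the four semidefinite inequalities in (6), and let $\mathcal L_0$ be carried by the system. Put*

$$\mathcal D=(\mathsf I-\Pi)\mathcal L_0,\qquad\rho^2=\langle\mathcal L_0,(\mathsf I-\Pi)\mathcal L_0\rangle.$$

*Then $0\preceq\Pi\preceq\mathsf I$, $\ \|\mathcal D\|_F\le\rho$, and $\ \|\mathsf T^\perp\mathcal D\|_F\le\rho/3$.*

*Proof.* The operators

$$\Pi_1=\mathsf L_{\mathcal A}-\Pi,\qquad\Pi_2=\mathsf R_{\mathcal B}-\Pi,\qquad\Pi_3=\mathsf I-\mathsf L_{\mathcal A}-\mathsf R_{\mathcal B}+\Pi$$

are positive semidefinite and sum to $\mathsf I-\Pi$. Hence $0\preceq\Pi\preceq\mathsf I$. Then $(\mathsf I-\Pi)^2\preceq\mathsf I-\Pi$, which gives $\|\mathcal D\|_F\le\rho$.

Left and right multiplications commute. So $\mathsf V$ fixes $\mathsf L_{\mathcal A}\mathcal L_0$, and $\mathsf U$ fixes $\mathsf R_{\mathcal B}\mathcal L_0$. Thus $\mathsf T^\perp$ annihilates both of these tensors, as well as $\mathcal L_0$. It follows that

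$$\mathsf T^\perp\mathcal D=-\mathsf T^\perp\Pi\mathcal L_0=\mathsf T^\perp\Pi_1\mathcal L_0=\mathsf T^\perp\Pi_2\mathcal L_0=-\mathsf T^\perp\Pi_3\mathcal L_0 .$$

Therefore $3\,\mathsf T^\perp\mathcal D=\mathsf T^\perp(\Pi_1+\Pi_2-\Pi_3)\mathcal L_0$. For any unit tensor $\mathcal Y$, two applications of Cauchy–Schwarz give

$$\langle\mathcal Y,(\Pi_1+\Pi_2-\Pi_3)\mathcal L_0\rangle\le\sum_{a=1}^3\langle\mathcal Y,\Pi_a\mathcal Y\rangle^{1/2}\langle\mathcal L_0,\Pi_a\mathcal L_0\rangle^{1/2}\le\rho.\qquad\square$$

**Lemma 4.2.** *Let $\Omega'$ be the set that Step 1 produces from a residual $\mathcal R$. Every $\alpha$-sparse set $\Omega$ satisfies*

$$\|\mathsf P_{\Omega\setminus\Omega'}\mathcal R\|_F\le\sqrt2\,\|\mathsf P_{\Omega'\setminus\Omega}\mathcal R\|_F.$$

*Proof.* Put $d=\lfloor\alpha nn_3\rfloor$. Each entry of $\Omega\setminus\Omega'$ was rejected because its horizontal or lateral slice already held $d$ accepted entries. Assign it to such a slice $F$.

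The entries assigned to $F$ are no larger in magnitude than any entry of $\Omega'\cap F$. Their number is at most

$$d-|\Omega\cap\Omega'\cap F|=|(\Omega'\setminus\Omega)\cap F|.$$

So their sum of squares is at most that over $(\Omega'\setminus\Omega)\cap F$. Sum over $F$, noting that every entry lies in two slices. $\square$

*Proof of Theorem 3.2.* Let $\Omega$ be the support of $\mathcal S_0$. Put

$$\nu=\|\mathcal N\|_F+\eta,\qquad\Delta^s=\mathcal L^s-\mathcal L_0,\qquad e_s=\max_{J\ 2\alpha\text{-sparse}}\|\mathsf P_J\Delta^s\|_F.$$

Fix $s$. Write $\mathcal E=\mathcal Z^s-\mathcal L_0$ and $\mathcal W=\mathsf P_{\Omega\cup\Omega_s}\mathcal E$, and put $w=\|\mathcal W\|_F$. The tensor $\mathcal W$ is $2\alpha$-sparse, and $\mathcal E-\mathcal W$ is a restriction of $\mathcal N$.

*The trimming step.* Let $\mathcal R=\mathcal X-\mathcal L^s$. Then

$$\mathcal W=\mathsf P_{\Omega\cup\Omega_s}\Delta^s+\mathsf P_{\Omega\setminus\Omega_s}\mathcal R.$$

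On $\Omega_s\setminus\Omega$ we have $\mathcal R=\mathcal N-\Delta^s$. Lemma 4.2 therefore gives

$$w\le(1+\sqrt2)e_s+\sqrt2\,\|\mathcal N\|_F\le2.5e_s+1.5\nu.\tag{7}$$

*The convex step.* Write $\Pi=\Pi_s$, and define $\mathcal D,\rho$ as in Lemma 4.1. The tensor $\mathcal W$ has at most $2\alpha N$ nonzero entries. By Hölder's inequality and flatness,

$$\langle\mathcal W,\Pi\mathcal W\rangle\le\|\mathcal W\|_{4/3}\|\Pi\mathcal W\|_4\le(2\alpha N)^{1/4}b_\alpha w^2=\varepsilon^2w^2.$$

Since $0\preceq\Pi\preceq\mathsf I$, we obtain

$$\|\Pi\mathcal E\|_F\le\langle\mathcal E,\Pi\mathcal E\rangle^{1/2}\le\varepsilon w+\|\mathcal N\|_F.\tag{8}$$

Split $\mathcal D=\mathsf T\mathcal D+\mathsf T^\perp\mathcal D$. By (2) and Lemma 4.1, every $2\alpha$-sparse $\mathcal Y$ satisfies

$$|\langle\mathcal Y,\mathcal D\rangle|\le(\varepsilon+1/3)\,\rho\,\|\mathcal Y\|_F.\tag{9}$$

By (3), the operator $\mathsf C$ is feasible for (6), with $\mathsf L_{\mathcal A}=\mathsf U$ and $\mathsf R_{\mathcal B}=\mathsf V$. Its value is $\|(\mathsf I-\mathsf C)\mathcal E\|_F^2\le\|\mathcal E\|_F^2$. Near-optimality of $\Pi$ thus gives

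$$\rho^2+2\langle\mathcal D,\mathcal E\rangle-\langle\mathcal E,\Pi\mathcal E\rangle\le\eta^2.$$

Using (8), (9) and $\|\mathcal D\|_F\le\rho$, we get

$$\rho^2\le2\rho\big((\varepsilon+\tfrac13)w+\nu\big)+(\varepsilon w+\nu)^2.$$

For $x,y\ge0$, the inequality $\rho^2\le2\rho x+y^2$ implies $\rho\le2x+y$. Hence $\rho\le0.7w+3\nu$.

*The recursion.* We have $\Delta^{s+1}=\Pi\mathcal E-\mathcal D$. By (8), (9) and then (7),

$$e_{s+1}\le\varepsilon w+\nu+0.35\rho\le0.255w+2.05\nu\le\tfrac23e_s+3\nu.$$

Since $e_0\le\|\mathcal L_0\|_F$, this gives $e_s\le(2/3)^s\|\mathcal L_0\|_F+9\nu$. Finally,

$$\|\Delta^{s+1}\|_F\le\varepsilon w+\nu+\rho\le0.71w+4\nu\le2e_s+6\nu.$$

This proves (5). $\square$

### 4.2. The Tangent Space Is Spread

From now on the system is random, (4) holds, and $n\ge n_0(\gamma)$. Call $k$ *active* if $r_k>0$. By (4), at most $n^2$ indices are active, and

$$r_k\le r_*:=n^{1/2-\gamma/4}.$$

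By (F2), outside an event of probability $Cn^2e^{-cn}$,

$$\sigma_{\min}(G_k),\ \sigma_{\min}(H_k)\ge\sqrt n/2\quad\text{for all active }k.\tag{10}$$

Let $\mathbb M$ be the space of arrays $y\in\mathbb R^{n\times n_3}$ whose $k$-th Fourier column lies in $U_k$ for every $k$. The operator $\mathsf U$ projects each lateral slice onto $\mathbb M$.

**Lemma 4.3.** *Fix $0<\beta<1$. With probability at least $1-n^{-11}$, every $y\in\mathbb M$ and every set $J$ of at most $\beta nn_3$ entries satisfy*

$$\|\mathsf P_Jy\|_2\le C\big(\sqrt{\beta\log(e/\beta)}+n^{-1/5}\big)\|y\|_2 .$$

*Proof.* Let $I$ contain one index from each active class $\{k,-k\}$. For $k\in I$, let $a$ be a vector of length $r_k$, real if $k=-k$ and complex otherwise. Let $Y_k(a)$ be the real array whose Fourier columns are $G_ka$ at $k$, its conjugate at $-k$, and zero elsewhere.

For fixed $a$, this is a centered Gaussian vector. Its covariance is $\preceq\|a\|_2^2I$, and each entry has variance at most $2\|a\|_2^2/n_3$. For different $k\in I$, these vectors are independent and lie in orthogonal subspaces.

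Every $y\in\mathbb M$ has the form $\sum_{k\in I}Y_k(a_k)$. Under (10), $\|y\|_2^2\ge\frac n4\sum_k\|a_k\|_2^2$. So it suffices to show that, whenever $\sum_k\|a_k\|_2^2=1$,

$$\|\mathsf P_Jy\|_2\le C\sqrt{n\beta\log(e/\beta)}+C\sqrt{(r_*+\log n)\log n}.\tag{11}$$

*Step 1: discretization.* For each $k$, fix a $1/2$-net of the unit sphere with at most $5^{2r_*}$ points. The unit ball lies in twice its convex hull. Put $h=\lceil\log_2n\rceil$. A *pattern* assigns to each $k\in I$ a level $\ell(k)\in\{0,\dots,h\}$ and a net point $v_k$, subject to

$$\sum_k4^{-\ell(k)}\le5.$$

Given $(a_k)$, let $\ell(k)$ be the largest level with $2^{-\ell(k)}\ge\|a_k\|_2$. Then $\sum_k4^{-\ell(k)}\le4+|I|4^{-h}\le5$. So $(a_k)$ lies in twice the convex hull of the vectors $(2^{-\ell(k)}v_k)_k$ given by patterns. It is enough to prove (11) for these vectors.

*Step 2: a smoothed potential.* For a pattern and $-1\le\ell\le h$, put

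$$y_\ell=\sum_{\ell(k)\le\ell}2^{-\ell(k)}Y_k(v_k),\qquad\tau_\ell=5-\sum_{\ell(k)\le\ell}4^{-\ell(k)},\qquad q_\ell=\#\{k:\ell(k)\le\ell\}.$$

Let $\theta=\sqrt{20\log(1/\beta)/n_3}$, and apply $\varphi(u)=(|u|-\theta)_+$ entrywise. With $z$ a standard Gaussian array, define

$$\Phi(y,\tau)=\Big(\mathbb E_z\big\|\varphi\big(y+\sqrt{2\tau/n_3}\,z\big)\big\|_2^2\Big)^{1/2}.$$

This function is 1-Lipschitz in $y$.

The increment $y_\ell-y_{\ell-1}$ is centered Gaussian and independent of $y_{\ell-1}$. Its covariance is $\preceq4^{-\ell}I$, and its entries have variance at most $2(\tau_{\ell-1}-\tau_\ell)/n_3$.

Since $\varphi^2$ is convex, $\mathbb E\varphi^2(u+\sigma g)$ is nondecreasing in $\sigma\ge0$ for a standard normal $g$. Applying this to each entry separately gives

$$\mathbb E\big[\Phi(y_\ell,\tau_\ell)^2\mid y_{\ell-1}\big]\le\Phi(y_{\ell-1},\tau_{\ell-1})^2.$$

By (F1), except with probability $e^{-u^2/2}$,

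$$\Phi(y_\ell,\tau_\ell)\le\Phi(y_{\ell-1},\tau_{\ell-1})+2^{-\ell}u.\tag{12}$$

*Step 3: the union bound.* Inequality (12) involves only the $q_\ell$ indices of level at most $\ell$. For given $\ell$ and $q_\ell=q\ge1$, there are at most $M^q$ choices of these indices, their levels and their net points, where $M=n^2(h+1)5^{2r_*}$.

Take $u^2=2q\log(Mn^{12})$. The total failure probability is at most

$$(h+1)\sum_{q\ge1}n^{-12q}\le2(h+1)n^{-12}.$$

When $q_\ell=0$, (12) holds with $u=0$.

Now $\sum_\ell4^{-\ell}q_\ell\le\frac43\cdot5$, so Cauchy–Schwarz gives $\sum_\ell2^{-\ell}\sqrt{q_\ell}\le\sqrt{7(h+1)}$. Summing (12) and using Jensen's inequality, we get for all patterns

$$\|\varphi(y_h)\|_2\le\Phi(y_h,\tau_h)\le\Phi(0,5)+C\sqrt{(r_*+\log n)\log n}.$$

A standard normal $g$ satisfies $\mathbb E(|g|-x)_+^2\le e^{-x^2/2}$ for $x\ge0$. Hence $\Phi(0,5)^2\le10n\beta$. Finally,

$$\|\mathsf P_Jy_h\|_2\le\theta\sqrt{\beta nn_3}+\|\varphi(y_h)\|_2,$$

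which proves (11). $\square$

### 4.3. The Core Is Flat

**Lemma 4.4.** *With probability at least $1-n^{-11}$,*

$$\|\mathsf Cx\|_4^4\le_{\rm sos}\frac C{\gamma N}\|x\|_2^4 .$$

*Proof.* Regard $x$ as a tensor of real indeterminates. We repeatedly use one observation: an inequality between Hermitian quadratic forms remains valid in the sense $\le_{\rm sos}$ when polynomials are substituted for its variables.

*Step 1: passing to pairs of frequencies.* For active $k$, the $k$-th Fourier slice of $\mathsf Cx$ is

$$Y_k=G_kD_kH_k^*,\qquad D_k=G_k^\dagger\,\bar x_k\,(H_k^\dagger)^*,$$

where $\dagger$ is the pseudoinverse. The other slices vanish, and we omit them from all sums. Each $D_k$ is linear in $x$, and $D_{-k}=\operatorname{conj}(D_k)$. Put $d_k=\|D_k\|_F^2$. By (10),

$$0\le_{\rm sos}\sum_kd_k\le_{\rm sos}16n^{-2}\|x\|_2^2.\tag{13}$$

Parseval's identity for the entrywise square of $\mathsf Cx$ gives

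$$\|\mathsf Cx\|_4^4=\frac1{n_3}\sum_l\|F_l\|_F^2,\qquad F_l=\sum_kY_k\circ Y_{l-k}.\tag{14}$$

Let $G_{k,m}$ be the $n\times r_kr_m$ matrix whose $i$-th row is the Kronecker product of the $i$-th rows of $G_k$ and $G_m$. Define $H_{k,m}$ in the same way. Then

$$Y_k\circ Y_m=G_{k,m}(D_k\otimes D_m)H_{k,m}^*.\tag{15}$$

*Step 2: one pair.* If $m\ne\pm k$, the rows of $G_{k,m}$ are independent and have second-moment matrix $I$.

For $m=-k$, write $G_{k,-k}=\mathbf 1\iota+G_k^\circ$. Here $\mathbf 1$ is the all-ones column and $\iota=\operatorname{vec}(I_{r_k})^\top$. The rows of $G_k^\circ$ are independent. Their second-moment matrix is $\preceq2I$, because a Gaussian quadratic form with matrix $B$ has variance at most $2\|B\|_F^2$. Define $H_k^\circ$ likewise.

By (F1), outside an event of probability $2n^3e^{-r_*/2}$, every row of every $G_k$ and $H_k$ has squared norm at most $4r_*$. The rows of the matrices just defined then have squared norm at most $25r_*^2=25n^{1-\gamma/2}$.

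Apply (F3) to the outer products of these rows, replacing by zero any that violates this bound. Take $\mu=2n$ and $u=12n$. Outside a further event of probability $Cn^5\exp(-cn^{\gamma/2})$, we obtain

$$\|G_{k,m}\|^2,\ \|H_{k,m}\|^2\le12n\quad(m\ne\pm k),\qquad\|G_k^\circ\|^2,\ \|H_k^\circ\|^2\le12n.\tag{16}$$

We claim that (16) implies

$$\|Y_k\circ Y_m\|_F^2\le_{\rm sos}Cn^2d_kd_m\quad\text{for all }k,m.\tag{17}$$

For $m\ne\pm k$, this follows directly from (15).

For $m=\pm k$, the left side equals $\|Y_k\circ Y_{-k}\|_F^2$. Expand (15) into four terms, using the decompositions of $G_{k,-k}$ and $H_{k,-k}$. With $K=D_k\otimes D_{-k}$, we have

$$\iota K\iota^\top=d_k,\qquad\|K\|_F^2=d_k^2,\qquad\|K\iota^\top\|_2^2=\|\iota K\|_2^2=\|D_kD_k^*\|_F^2\le_{\rm sos}d_k^2.$$

The last inequality follows from Lagrange's identity applied to pairs of rows of $D_k$. Since $\|\mathbf 1\|_2^2=n$, each of the four terms has squared Frobenius norm $\le_{\rm sos}Cn^2d_k^2$. This proves (17).

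*Step 3: the term $l=0$.* The entries of $F_0$ are $\sum_k|Y_k(i,j)|^2$. Hence, by (17),

$$\|F_0\|_F^2=\sum_{k,m}\|Y_k\circ Y_m\|_F^2\le_{\rm sos}Cn^2\Big(\sum_kd_k\Big)^2.\tag{18}$$

*Step 4: the terms $l\ne0$.* At most two indices satisfy $2k=l$, and (17) bounds their contributions. Every other $k$ in the sum has $m:=l-k\ne\pm k$.

The matrices $G_{k,m},H_{k,m}$ depend only on the Gaussian matrices indexed by $\{\pm k,\pm m\}$. Say that $k'$ conflicts with $k$ if $k'$ or $l-k'$ belongs to this set. Each $k$ conflicts with at most seven other indices. So the indices can be split into eight classes, within each of which the pairs $(G_{k,m},H_{k,m})$ are independent.

Fix one class, and consider the linear map

$$\Psi:(B_k)_k\longmapsto\sum_kG_{k,m}B_kH_{k,m}^*.$$

The operator $\Psi\Psi^*$ acts on a space of dimension $n^2$. It is the sum of the independent positive semidefinite operators

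$$X_k:\ Z\longmapsto G_{k,m}G_{k,m}^*\,Z\,H_{k,m}H_{k,m}^*.$$

We have $\mathbb EG_{k,m}G_{k,m}^*=\mathbb EH_{k,m}H_{k,m}^*=r_kr_mI$. By independence, Cauchy–Schwarz and (4),

$$\sum_k\mathbb EX_k=\sum_kr_k^2r_{l-k}^2\,I\preceq n^{2-\gamma}I.$$

Put $R=144n^2$. Apply (F3) to the operators $X_k\mathbf 1_{\{\|X_k\|\le R\}}$, with $\mu=n^{2-\gamma}$ and $u=20R/\gamma$. Their sum has norm at most $u$, except with probability

$$n^2(n^{-\gamma})^{20/\gamma}=n^{-18}.$$

Under (16) the truncation changes nothing, so $\|\Psi\|^2\le Cn^2/\gamma$.

At most $n^4$ values of $l$ are sums of two active indices. So this bound holds for all $l$ and all classes, outside a further event of probability $8n^{-14}$.

Now substitute $B_k=D_k\otimes D_{l-k}$. Each $F_l$ is a sum of at most ten pieces, so

$$\|F_l\|_F^2\le_{\rm sos}\frac{Cn^2}\gamma\sum_kd_kd_{l-k}.\tag{19}$$

*Step 5: summation.* Combining (14), (18), (19) and (13) gives

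$$\|\mathsf Cx\|_4^4\le_{\rm sos}\frac{Cn^2}{\gamma n_3}\Big(\sum_kd_k\Big)^2\le_{\rm sos}\frac C{\gamma n^2n_3}\|x\|_2^4.$$

Squaring (13) is legitimate because $g^2-f^2=(g-f)(g+f)$, and products of sums of squares are sums of squares. For $n\ge n_0(\gamma)$, the exceptional events have total probability at most $n^{-11}$. $\square$

### 4.4. Proof of Theorem 3.1

Apply Lemma 4.3 with $\beta=2\alpha$. For a small enough absolute constant $c$ and large $n$, the factor on its right side is at most $\varepsilon/2$.

Let $\mathcal W$ be $2\alpha$-sparse. If $v$ is one of its lateral slices and $y\in\mathbb M$ is a unit vector, the lemma gives $|\langle v,y\rangle|\le\frac\varepsilon2\|v\|_2$. Summing over the lateral slices yields $\|\mathsf U\mathcal W\|_F\le\frac\varepsilon2\|\mathcal W\|_F$.

The same argument applies to the horizontal slices, with $\operatorname{conj}(H_k)$ in place of $G_k$. It gives $\|\mathsf V\mathcal W\|_F\le\frac\varepsilon2\|\mathcal W\|_F$. Since $\mathsf T=\mathsf U+(\mathsf I-\mathsf U)\mathsf V$, condition (2) follows.

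Lemma 4.4 gives (3) as soon as $C/(\gamma N)\le\varepsilon^8/(2\alpha N)$. This holds for $\alpha=c\gamma$ with $c$ small.

The total failure probability is at most $3n^{-11}\le n^{-10}$. The good event depends only on the subspaces. Theorem 3.2 therefore applies on it to all $\mathcal L_0$, $\mathcal S_0$ and $\mathcal N$ at once. $\square$

For the running time, suppose $\mathcal N=0$. By (2), $\|\mathsf P_\Omega\mathcal L_0\|_F\le\varepsilon\|\mathcal L_0\|_F$, so $\|\mathcal L_0\|_F\le2\|\mathcal X\|_F$. Hence $O(\log(2+\|\mathcal X\|_F/\delta))$ iterations with $\eta=\delta/50$ give error at most $\delta$.

## 5. Conclusions and Future Work

We have shown that a tensor with random singular subspaces can be recovered in polynomial time from a constant fraction of adversarial errors. The tubal rank may grow polynomially, the singular values are unrestricted, and the multi rank is unknown to the algorithm. The recovery is also stable under dense noise, with an absolute constant.

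The result does not contain the theorem of [13], which covers all incoherent tensors up to nearly linear rank when the support is random. Our semidefinite programs are too large for practical use, and we have not optimized the constant $c$. A fast spectral implementation would be valuable.

It also remains open whether the sum in (4) can be replaced by a maximum. Going beyond $r_k\approx\sqrt n$ appears harder still. That is the conjectured limit for efficiently finding a vector of constant density planted in a random subspace [6, 14], although we prove no reduction from that problem.

## References

[1] B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer, Y. Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. STOC, 2012.

[2] H. Cai, L. Huang, J. Qin, C. Wu. Robust low-tubal-rank tensor completion under cross-concentrated sampling. arXiv:2608.03928.

[3] E. Candès, X. Li, Y. Ma, J. Wright. Robust principal component analysis? J. ACM, 2011.

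[4] V. Chandrasekaran, S. Sanghavi, P. Parrilo, A. Willsky. Rank-sparsity incoherence for matrix decomposition. SIAM J. Optim., 2011.

[5] L. Feng, C. Zhu, Y. Liu, S. Ravishankar, L. Huang. Learnable scaled gradient descent for guaranteed robust tensor PCA. arXiv:2501.04565.

[6] B. Barak, J. Kelner, D. Steurer. Rounding sum-of-squares relaxations. STOC, 2014.

[7] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[8] S. Hopkins, J. Li. Mixture models, robustness, and sum of squares proofs. STOC, 2018.

[9] D. Hsu, S. Kakade, T. Zhang. Robust matrix decomposition with sparse corruptions. IEEE Trans. Inf. Theory, 2011.

[10] M. Kilmer, C. Martin. Factorization strategies for third-order tensors. Linear Algebra Appl., 2011.

[11] P. Kothari, J. Steinhardt, D. Steurer. Robust moment estimation and improved clustering via sum of squares. STOC, 2018.

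[12] F. Krahmer, S. Mendelson, H. Rauhut. Suprema of chaos processes and the restricted isometry property. Comm. Pure Appl. Math., 2014.

[13] C. Lu, J. Feng, Y. Chen, W. Liu, Z. Lin, S. Yan. Tensor robust principal component analysis: Exact recovery of corrupted low-rank tensors via convex optimization. CVPR, 2016; arXiv:1708.04181.

[14] C. Mao, A. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.

[15] G. McCormick. Computability of global solutions to factorable nonconvex programs: Part I. Math. Programming, 1976.

[16] P. Netrapalli, U. Niranjan, S. Sanghavi, A. Anandkumar, P. Jain. Non-convex robust PCA. NIPS, 2014.

[17] H. Qiu, Y. Wang, S. Tang, D. Meng, Q. Yao. Fast and provable nonconvex tensor RPCA. ICML, 2022.

[18] B. Shen, Y. Zhang, Z. Kong. Robust tensor principal component analysis: Exact recovery via deterministic model. arXiv:2008.02211.

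[19] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

[20] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.

[21] T. Wu. Guaranteed nonconvex low-rank tensor estimation via scaled gradient descent. arXiv:2501.01696.

[22] X. Yi, D. Park, Y. Chen, C. Caramanis. Fast algorithms for robust PCA via gradient descent. NIPS, 2016.

[23] P. Awasthi, V. Chatziafratis, X. Chen, A. Vijayaraghavan. Adversarially robust low dimensional representations. COLT, 2021.
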